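# A Sharp Threshold for Optimal Growth When Research Needs an Exhaustible Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

In the growth model of Aseev, Besov and Kaniovski (constant population, discounted logarithmic utility), optimal research stops in finite time if it uses an exhaustible resource. We determine how far this conclusion extends. The knowledge spillover may be any non-explosive function, and the research technology is a general concave one with constant returns in which the resource is essential. Let $g(r)$ be the research obtained from the whole labor force and a resource flow $r$. We assume that $g$ is strictly concave and sublinear, and that $g(r)\ln(1/r)$ is either bounded or bounded away from zero as $r\to0$.

We give an explicit critical resource stock $S^*\in[0,\infty]$. Above it, research stops in finite time along every optimal process, whatever the spillover. Below it, there is a spillover for which optimal processes exist and output grows at least exponentially along all of them. For $g(r)\asymp(\ln\frac1r)^{-1}(\ln\ln\ln\frac1r)^{-a}$ with $a\ge0$, such a spillover exists if and only if $a\le1$. An example shows that $S^*$ can be positive and finite.

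**JEL classification:** C61; O41; Q32

**Keywords:** optimal growth, exhaustible resources, knowledge spillovers, infinite-horizon optimal control

## 1 Introduction

Research can offset the depletion of a resource, but research may need the same resource. Suppose that no knowledge can be produced without it. Can perpetual growth still be the best choice for a planner who discounts the future?

Aseev, Besov and Kaniovski [1, 2] studied this question in a version of the model of Jones [11], with a constant population and logarithmic utility. Knowledge obeys $\dot A=A^\theta(L^A)^\eta R_2^{1-\eta}$, where $\theta\le1$ and $L^A$, $R_2$ are the labor and the resource used in research. They proved that for $\eta<1$ optimal research ends at a finite date and output tends to zero. They concluded that sustainable optimal growth requires a research sector that is independent of the resource.

Related work changes other features of the economy. Besov [4] adds a possible technological jump. Groth and Schou [10] and Groth [8, 9] examine increasing returns and population growth when the resource enters the engine of growth, and Bretschger [5] sustains consumption with a growing population. For general technologies with physical capital, Cass and Mitra [7] and Mitra et al. [14] characterize when sustained consumption is *feasible*. The distinction between an essential resource and one whose output elasticity stays away from zero goes back at least to Mitra [13]. We know of no corresponding characterization of when perpetual growth driven by research is *optimal*.

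We keep the production sector, the population and the preferences of [1], and generalize both factors in the knowledge equation. Under a mild condition on the research technology near zero, we find a critical resource stock that separates two regimes. Above it, the conclusion of [1] holds for every spillover that does not produce infinite knowledge from finite research. For the Cobb–Douglas technology the critical stock is zero. Below it, the conclusion fails for a suitable spillover. For instance, if
$$\dot A=A\ln A\cdot\frac{L^A}{\ln(e+L^A/R_2)},\tag{1}$$
the labor force exceeds the discount rate and initial knowledge is large, then optimal output grows forever. Yet research without the resource yields nothing, the elasticity of the spillover tends to one, and welfare is bounded above.

The problem is not concave, and the reduction to one state variable in [1] is no longer available. The negative result is proved instead by comparing an optimal process with processes that stop research or that reach the same knowledge earlier.

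Section 2 states the problem, and Section 3 defines the critical stock. Section 4 eliminates the production variables. Sections 5 and 6 treat the two regimes. Section 7 computes the critical stock, and Section 8 concludes.

## 2 The model

A fraction $\ell(t)=L^A(t)/L$ of the labor force $L>0$ works in research. Output and knowledge are given by
$$Y=A^\kappa[L(1-\ell)]^\alpha R_1^{1-\alpha},\qquad \dot A=F(A)\,G(\ell,R_2),\qquad A(0)=A_0>0,$$
where $\alpha\in(0,1)$ and $\kappa>0$. Research has constant returns to labor and the resource:
$$G(\ell,R)=\ell\,g(R/\ell)\quad(\ell>0),\qquad G(0,R)=0.$$
Two assumptions are in force throughout.

**(H1)** The function $g:[0,\infty)\to[0,\infty)$ is continuous, increasing and strictly concave, $g(0)=0$, and $g(r)/r\to0$ as $r\to\infty$.

**(H2)** The spillover $F:[A_0,\infty)\to(0,\infty)$ is continuous, and $\int_{A_0}^\infty dA/F(A)=\infty$.

The equality $g(0)=0$ makes the resource essential for research. The model of [1] with $\eta<1$ is the case $F(A)=A^\theta$, $g(r)=L^\eta r^{1-\eta}$. On $[0,\infty)^2$ the function $G$ is continuous, concave, homogeneous of degree one and nondecreasing in each variable.

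An *admissible control* is a measurable triple $w=(\ell,R_1,R_2)$ with
$$0\le\ell<1,\qquad R_1>0,\qquad R_2\ge0,\qquad \int_0^\infty(R_1+R_2)\,dt\le S_0.$$
Controls that agree almost everywhere are identified. We write
$$z(t)=\int_0^tG(\ell,R_2)\,du,\qquad s(t)=\int_t^\infty R_2\,du,\qquad \sigma=s(0)<S_0.$$
The trajectory is determined by $\int_{A_0}^{A(t)}dA/F(A)=z(t)$, and by (H2) it exists for all $t$.

Let $\rho>0$ and $J_T(w)=\int_0^Te^{-\rho t}\ln Y\,dt$. Strong spillovers can make welfare infinite, so we use weak overtaking optimality [6]. A control $w$, and the process it generates, is *optimal* if all $J_T(w)$ are finite and
$$\liminf_{T\to\infty}\,[J_T(\tilde w)-J_T(w)]\le0\quad\text{for every admissible }\tilde w.$$
When the welfare integrals converge to finite values or to $-\infty$, this is ordinary maximization.

In [1] controls are also required to be locally bounded. Our results hold under that convention too: the comparison controls used for Theorem 1 preserve local boundedness, and the optimal controls in Theorem 2 are continuous.

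Below, $C$ denotes constants that do not depend on the time variables or on the index $n$.

## 3 Preliminary discussion

Two ways of supplying research with the resource serve as benchmarks. Put
$$Z_S(T)=G(T,S)=Tg(S/T),\qquad \gamma(t)=g(e^{-\rho t}),\qquad H(t)=\int_0^t\gamma(u)\,du.$$
Here $Z_S(T)$ is the research obtained by spreading a stock $S$ evenly over a period $T$. The function $H(t)$ is the research obtained when the resource flow declines at the discount rate. Define the *critical stock*
$$S^*=\sup\bigl\{S>0:\ H(e^{\rho T})-Z_S(T)\to+\infty\text{ as }T\to\infty\bigr\},\qquad\sup\varnothing=0.\tag{2}$$
It depends only on $g$ and $\rho$.

We consider technologies that satisfy at least one of the conditions
$$\textbf{(R1)}\ \ \limsup_{r\to0}g(r)\ln\tfrac1r<\infty,\qquad\qquad\textbf{(R2)}\ \ m:=\liminf_{r\to0}g(r)\ln\tfrac1r>0.$$
This excludes only those $g$ for which the product oscillates between $0$ and $\infty$. Under (R1) there is $K>0$ such that
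$$\gamma(t)\le K/t\quad\text{for all }t>0.\tag{3}$$
Under (R2), $H(e^{\rho T})$ grows at least linearly while $Z_S(T)=o(T)$, so $S^*=\infty$.

The following informal argument motivates (2). Under (3), a unit of research at date $t=e^{\rho T}$ takes labor of order at least $t$. It is worth undertaking only if the knowledge level $H(t)$ has a current value of order at least $e^{\rho T}$. But if a prize of that size could be reached well before date $T$, the planner would go for it at once. So perpetual research needs $H(e^{\rho T})$ to keep up with $Z_S(T)$.

We first record some properties of the benchmarks.

**Lemma 1.** *(a) For every set $E$ of finite measure, $\int_EG(\ell,R_2)\,dt\le G(\int_E\ell\,dt,\int_ER_2\,dt)$. In particular, $z(t+h)-z(t)\le Z_{s(t)}(h)$. If $z$ is unbounded, then $g'(0)=\infty$.*

*(b) Let $g'(0)=\infty$, $0<S'<S$ and $a\ge0$. Then $Z_S$ is an increasing bijection of $[0,\infty)$, whose inverse we denote by $T_S$, and*
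$$Z_S(T)-Z_{S'}(T+a)\to\infty\quad\text{as }T\to\infty.$$
*Under (R1), also $Z_S(T)-Z_{S'}(T+a\ln T)\to\infty$.*

*(c) For $S,T>0$ there is a pair $(\ell,R_2)$ on $[0,T+1]$ with $\ell(t)\le1-e^{-t}$ that uses the stock $S$ and gives $z(T+1)=Z_S(T)$. We call it the crash program $(S,T)$.*

**Proof.** Part (a) follows from Jensen's inequality, homogeneity and the bound $G(\ell,R)\le g'(0)R$.

For (b), note that $g(r)/r$ decreases strictly from $\infty$ to $0$, which gives the bijection. Concavity yields $Z_S(T)-Z_{S'}(T)\ge(S-S')g'_+(S/T)\to\infty$. On the other hand, $Z_{S'}(T+h)-Z_{S'}(T)\le h\,g(S'/T)$. This is bounded for $h=a$, and under (R1) also for $h=a\ln T$.

For (c), take $\ell=1-e^{-t}$ and $R_2=\ell S/T$ until $\int_0^t\ell\,du=T$, which happens before $T+1$. Afterwards take $\ell=R_2=0$. ∎

## 4 Reduction to a problem in the research variables

Regard $A$ as a function of $z$ and put
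$$b(z)=\kappa\ln(A/A_0),\qquad c(\ell)=-\alpha\ln(1-\ell)\ge\alpha\ell.$$
Then $b\in C^1[0,\infty)$, $b(0)=0$, $b(\infty)=\infty$ and $b'(z)=\kappa F(A)/A>0$. Conversely, every $C^1$ function with $b(0)=0$, $b(\infty)=\infty$ and $b'>0$ arises in this way from a spillover satisfying (H2). Up to an additive constant, which we drop,
$$\ln Y=b(z)-c(\ell)+(1-\alpha)\ln R_1.\tag{4}$$

A *research policy* is a measurable pair $(\ell,R_2)$ with values in $[0,1)\times[0,\infty)$ such that $\sigma<S_0$ and $\int_0^\infty e^{-\rho t}c(\ell)\,dt<\infty$. Its value is
$$I(\ell,R_2)=\int_0^\infty e^{-\rho t}[b(z)-c(\ell)]\,dt+\frac{1-\alpha}{\rho}\ln(S_0-\sigma)\in(-\infty,+\infty].$$
It becomes an admissible control when completed by the Hotelling rule
$$R_1(t)=\rho(S_0-\sigma)e^{-\rho t}.\tag{5}$$

**Lemma 2.** *If $(\ell,R_1,R_2)$ is optimal, then (5) holds and $(\ell,R_2)$ is a research policy whose value is finite and maximal. Conversely, if $\int_0^\infty e^{-\rho t}b(Z_{S_0}(t))\,dt<\infty$, then every maximizer of $I$, completed by (5), is optimal.*

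**Proof.** For a research policy completed by (5), $J_T\to I+C_0$, where $C_0=(1-\alpha)(\ln\rho-1)/\rho$.

For an admissible control put $B(T)=\int_0^Te^{-\rho t}b(z)\,dt$. If $B(\infty)<\infty$, then $J_T$ has a limit in $[-\infty,\infty)$, since $c\ge0$ and $\ln R_1\le R_1$. If this limit is finite, then $(\ell,R_2)$ is a research policy. The tangent inequality for the logarithm at the point (5) then shows that the limit is at most $I+C_0$, with equality only under (5). Also, $(0,0)$ is a research policy. So both assertions follow once we show that $B(\infty)<\infty$ for an optimal control $w$.

We may assume that $z$ is unbounded. Fix $S\in(\sigma,S_0)$. By Lemma 1(a),(b), there is $\tau>2$ with
$$S+s(\tau)<S_0,\qquad z(\tau)+g(S_0)\le Z_S(\tau-2).$$
Define $\tilde w$ as follows. On $[0,\tau-1]$ run the crash program $(S,\tau-2)$. For $t>\tau-1$ put
$$(\tilde\ell,\tilde R_2)(t)=(1-e^{-t})\,(\ell,R_2)(t+1).$$
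Take $\tilde R_1=\varepsilon R_1$, with $\varepsilon>0$ so small that $\tilde w$ is admissible.

By Jensen's inequality, the research lost through the factor $1-e^{-t}$ is at most $\int_0^\infty e^{-t}g(R_2(t+1))\,dt\le g(S_0)$. Hence $\tilde z(t)\ge z(t+1)$ for $t\ge\tau-1$. Since $c(\tilde\ell(t))\le\alpha t$, for $T\ge\tau$ we get
$$J_T(\tilde w)-J_T(w)\ge e^\rho[B(T+1)-B(\tau)]-B(T)-C\ge(e^\rho-1)B(T)-C.$$
Optimality of $w$ forces $B(\infty)<\infty$. ∎

## 5 Termination of research above the critical stock

**Theorem 1 (termination).** *Let (R1) hold and $S_0>S^*$. Then, for every spillover satisfying (H2) and every optimal process, there is $\tau<\infty$ such that*
$$\ell(t)=R_2(t)=0,\qquad Y(t)=\mathrm{const}\cdot e^{-(1-\alpha)\rho t}\qquad\text{for a.e. }t>\tau.$$
*If $F(A)/A$ is bounded, the same conclusion holds for every $S_0$ and without (R1).*

The theorem does not assert that an optimal process exists. For very strong spillovers there may be none.

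The proof has three stages. We bound the continuation value of an optimal process from both sides. These bounds show that cumulative research exceeds $H$ by at most a constant. The labor cost of one further unit of research then leads to (2).

Fix an optimal process and put
$$V(t)=\int_t^\infty e^{-\rho(u-t)}[b(z(u))-c(\ell(u))]\,du,\qquad\lambda_0=\frac{1-\alpha}{\rho S_0}.$$
By Lemma 2, $V$ is finite.

**Lemma 3.** *(a) $V(t)\ge b(z(t))/\rho+\lambda_0e^{\rho t}s(t)$ for all $t$.*

*(b) $\dot V\ge\alpha\ell$ almost everywhere.*

*(c) If $z$ is unbounded and $0<S<S_0$, then $V(t)\le Ce^{\rho T_S(z(t))}$ for all large $t$.*

**Proof.** Stopping research at date $t$ changes $I$ by
$$e^{-\rho t}\Bigl[\frac{b(z(t))}{\rho}-V(t)\Bigr]+\frac{1-\alpha}{\rho}\ln\frac{S_0-\sigma+s(t)}{S_0-\sigma}.$$
This change is nonpositive, and the logarithm is at least $s(t)/S_0$. This proves (a). Then $\dot V=\rho V-b(z)+c(\ell)\ge c(\ell)$, which gives (b).

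For (c), let $t$ be so large that $z(t)>0$ and $s(t)\le(S_0-S)/2$, and put $T=T_S(z(t))$. Run the crash program $(S,T)$, and then follow the part of the optimal policy that starts at date $t$. The value of this policy is at least
$$-\frac{\alpha}{\rho^2}+e^{-\rho(T+1)}V(t)+\frac{1-\alpha}{\rho}\ln\frac{S_0-S}{2}.$$
It cannot exceed the finite maximum of $I$. ∎

**Lemma 4.** *If $b'(z(t))$ is bounded, then $\ell=R_2=0$ almost everywhere after some finite date.*

**Proof.** Let $b'(z(t))\le\rho M$. By (H1) there is $D$ such that $Mg(r)\le\alpha/2+Dr$ for all $r\ge0$. Hence $MG(\ell,R_2)\le\alpha\ell/2+DR_2$. Lemma 3(a) and Fubini's theorem give
$$0\le\int_t^\infty e^{-\rho u}\Bigl[\frac{b'(z)\dot z}{\rho}-c(\ell)-\lambda_0e^{\rho u}R_2\Bigr]du\le-\int_t^\infty e^{-\rho u}\Bigl[\frac{\alpha\ell}{2}+(\lambda_0e^{\rho u}-D)R_2\Bigr]du.$$
Now choose $t$ with $\lambda_0e^{\rho t}>D$. ∎

**Lemma 5.** *If (R1) holds and $z$ is unbounded, then for all large $t$*
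$$z(t)\le H(t)+C,\qquad s(t)\le e^{-\rho t/2}.$$

**Proof.** Fix $S\in(\sigma,S_0)$. By Lemma 3(a),(c), there is $C_1\ge0$ such that for large $t$
$$s(t)\le\exp\{-\rho[t-T_S(z(t))-C_1]\}.\tag{6}$$
By Lemma 1(a), $z(t+1)-z(t)\le g(s(t))$. Since $z$ is nondecreasing,
$$z(t'')-z(t')\le\int_{t'-1}^{t''}[z(t+1)-z(t)]\,dt\qquad(1\le t'<t'').$$
Consequently, for large $t'$,
$$z(t'')-z(t')\le H(t''-d)-H(t'-1-d)\quad\text{whenever}\quad T_S(z(t''))+C_1\le d<t'-1.\tag{7}$$
Put $\Delta=K\ln5$, with $K$ from (3). Let $t_n$ be the first date at which $z=n\Delta$, and let $h_n=t_{n+1}-t_n$. Since $g(s(t))\to0$, we have $h_n\ge1$ for large $n$. All estimates below are for large $n$.

*Step 1: the dates $t_n$ grow geometrically.* We have $n\Delta\le Z_\sigma(t_n)$, so Lemma 1(b) gives $(n+2)\Delta\le Z_S(t_n-C_1-1)$. Thus (7) applies with $t'=t_{n+1}$, $t''=t_{n+2}$ and $d=t_n-1$. By (3),
$$K\ln5\le K\ln\frac{h_n+h_{n+1}+1}{h_n}.$$
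Hence $h_{n+1}\ge3h_n$. Summing gives $t_n\le C+h_n/2\le h_n$, that is,
$$t_{n+1}\ge2t_n.\tag{8}$$

*Step 2: a crash program is much faster.* Choose $\tau$ with $s(\tau)\le S/4$. By homogeneity, Lemma 1(a) and (8),
$$Z_S(t_n)=4Z_{S/4}(t_n/4)\ge4[z(\tau+t_n/4)-z(\tau)]\ge4[(n-2)\Delta-z(\tau)]\ge(2n+2)\Delta.$$
Put $d_n=t_{\lfloor n/2\rfloor}+C_1$. The last inequality at the index $\lfloor n/2\rfloor$, together with (8), gives
$$T_S((n+1)\Delta)+C_1\le d_n,\qquad d_n+1\le2^{1-n/2}t_n\le t_n/2.\tag{9}$$

*Step 3: conclusion.* Apply (7) with $t'=t_n$, $t''=t_{n+1}$ and $d=d_n$. By (3) and (9),
$$\Delta\le H(t_{n+1})-H(t_n)+(d_n+1)\gamma(t_n/2)\le H(t_{n+1})-H(t_n)+4K\,2^{-n/2}.$$
The errors are summable, so $n\Delta\le H(t_n)+C$. For $t\in[t_n,t_{n+1}]$ this gives $z(t)\le(n+1)\Delta\le H(t)+C$. For the same $t$, (6) and (9) give $s(t)\le e^{-\rho t/2}$. ∎

**Proof of Theorem 1.** If $z$ is bounded, or if $F(A)/A$ is bounded, the conclusion follows from Lemma 4 and (5). It remains to show that if (R1) holds and $z$ is unbounded, then $S_0\le S^*$.

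For large $t$, let $t^+$ be the first date with $z(t^+)=z(t)+1$, and let $Q=\int_t^{t^+}\ell\,du$. Lemma 1(a) gives $1\le G(Q,s(t))$. Since $G(1,s(t))=g(s(t))<1$, we have $Q\ge1$. By Lemma 5 and (3),
$$1\le Q\,g(s(t))\le Q\,\gamma(t/2)\le2KQ/t.$$
Fix $0<S<S_0$. The three parts of Lemma 3 yield
$$\frac{\alpha t}{2K}\le\alpha Q\le V(t^+)\le Ce^{\rho T_S(z(t)+1)}.$$
Put $t=e^{\rho T}$. For some constant $a\ge0$ and all large $T$ we obtain
$$Z_S(T-a)\le z(t)+1\le H(e^{\rho T})+C,$$
where the second inequality is Lemma 5. By Lemma 1(b), $H(e^{\rho T})-Z_{S'}(T)\to\infty$ for every $0<S'<S$. Since $S<S_0$ was arbitrary, $S^*\ge S_0$. ∎

## 6 Existence of an optimal control and growth below the critical stock

**Theorem 2 (sustained growth).** *Let (R1) or (R2) hold, and let $S_0<S^*$ and $\mu>0$. There is a spillover satisfying (H2) for which*

*(i) welfare is bounded above over all admissible controls, and an optimal process exists;*

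*(ii) along every optimal process the controls are continuous and $e^{-\mu t}Y(t)$ is nondecreasing on $[0,\infty)$.*

*Under (R2) one can take $F(A)=\nu A\ln(NA)$, with any $\nu>\rho/m$ and any $N$ for which $NA_0$ exceeds a bound independent of $A_0$.*

We look for the spillover in the form $b=k\beta$. Here $k\ge1$ is a parameter and $\beta$ is a convex $C^1$ function with $\beta(0)=0$ and $\beta'(0)>0$. We show that two conditions on $\beta$ imply the theorem for large $k$, and then construct $\beta$.

The first condition limits the spillover from above:
$$\Lambda:=\int_0^\infty e^{-\rho t}\beta'(Z_{S_0}(t))\,[1+Z_{S_0}(t)]\,dt<\infty.\tag{10}$$

Since $S^*>0$, the function $H$ is unbounded, and so $g'(0)=\infty$. For $y>0$ put
$$\omega(y)=\max_{r\ge0}\,[g(r)-r/y].$$
By (H1) the maximizer $\hat r(y)$ is unique. Both $\omega$ and $\hat r$ are positive, continuous and nondecreasing. For $\delta>0$ let
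$$v(t)=\omega(\delta e^{-\rho t}),\qquad\zeta(t)=\int_0^tv\,du,\qquad q(t)=\beta'\bigl(\max\{\zeta(t)-1,0\}\bigr).$$
The second condition limits the spillover from below:
$$\int_0^\infty\frac{dt}{q(t)}<\infty\quad\text{and}\quad\inf_{t\ge0}q(t)v(t)>0\qquad\text{for every }\delta>0.\tag{11}$$

We use Komlós's theorem [12]: a sequence bounded in $L^1$ of a probability space has a subsequence such that the Cesàro means of all its further subsequences converge almost everywhere to the same integrable function.

**Lemma 6.** *Under (10), welfare is bounded above and an optimal process exists.*

**Proof.** Every policy has $z\le Z_{S_0}$, and hence
$$0\le b(z(t))\le b(Z_{S_0}(t))\le k\beta'(Z_{S_0}(t))Z_{S_0}(t).\tag{12}$$
So welfare and $I$ are bounded above. By Lemma 2 it suffices to find a maximizer of $I$.

Take a maximizing sequence $(\ell_n,R_{2,n})$. Along a subsequence, $\sigma_n\to\sigma_\infty<S_0$ and $\int_0^\infty e^{-\rho t}c(\ell_n)\,dt\to c_\infty<\infty$. By Helly's selection theorem we may assume that $z_n\to z_\infty$ pointwise. By Komlós's theorem for the measure $\rho e^{-\rho t}dt$, we may also assume that the Cesàro means $(\bar\ell_n,\bar R_n)$ converge almost everywhere to a pair $(\ell,R_2)$.

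Fatou's lemma and the convexity of $c$ give $\sigma\le\sigma_\infty$ and $\int_0^\infty e^{-\rho t}c(\ell)\,dt\le c_\infty$. In particular, $\ell<1$ almost everywhere.

By Lemma 1(a), $\int_EG(\bar\ell_n,\bar R_n)\,dt\le G(|E|,S_0)$, which tends to zero with $|E|$. Vitali's theorem and the concavity of $G$ therefore give
$$z(t)=\lim_n\int_0^tG(\bar\ell_n,\bar R_n)\,du\ge z_\infty(t).$$
By (12) and dominated convergence, $I(\ell,R_2)\ge\lim_n I(\ell_n,R_{2,n})$. ∎

For an optimal process define
$$p(t)=\int_t^\infty e^{-\rho(u-t)}b'(z(u))\,du,\qquad\lambda=\frac{1-\alpha}{\rho(S_0-\sigma)},\qquad y(t)=\frac{e^{-\rho t}p(t)}{\lambda}.$$
Under (10), $y$ is finite, positive, continuous and decreasing. The expression for $p$ is the explicit formula for the adjoint variable used in [1, 3]. Convexity of $b$ allows a direct proof of the corresponding maximum condition.

**Lemma 7.** *Under (10), every optimal process satisfies, almost everywhere,*
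$$\ell=\max\Bigl\{0,\ 1-\frac{\alpha}{p\,\omega(y)}\Bigr\},\qquad R_2=\ell\,\hat r(y).\tag{13}$$
*Moreover, $y(t)\ge\delta e^{-\rho t}$ with $\delta=S_0\beta'(0)/(\rho\Lambda+1)$, which does not depend on $k$.*

**Proof.** Denote the pair given by (13) by $(\hat\ell,\hat R)$. It is continuous in $t$ and is the unique maximizer of the concave function
$$\mathcal M_t(\ell,R)=p(t)G(\ell,R)-c(\ell)-\lambda e^{\rho t}R.$$
On an interval $[0,T]$, replace the optimal pair by $(1-\varepsilon)(\ell,R_2)+\varepsilon(\hat\ell,\hat R)$. For small $\varepsilon>0$ this gives a research policy, with cumulative research $z_\varepsilon$. Convexity of $b$ and Fubini's theorem give
$$\int_0^\infty e^{-\rho t}[b(z_\varepsilon)-b(z)]\,dt\ge\int_0^Te^{-\rho t}p\,(\dot z_\varepsilon-\dot z)\,dt.$$
Since $G$ and $-c$ are concave, the change in $I$ is at least
$$\varepsilon\int_0^Te^{-\rho t}\bigl[\mathcal M_t(\hat\ell,\hat R)-\mathcal M_t(\ell,R_2)\bigr]dt+O(\varepsilon^2).$$
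The change is nonpositive and the integrand is nonnegative. Hence the integrand vanishes almost everywhere, which proves (13).

Next, $\mathcal M_t(\ell,R_2)\ge\mathcal M_t(0,0)=0$ gives $\lambda R_2\le e^{-\rho t}p\dot z$. Integrating, we get
$$\lambda\sigma\le\int_0^\infty e^{-\rho t}b'(z)z\,dt\le k\Lambda.$$
Thus $\lambda S_0=\lambda\sigma+(1-\alpha)/\rho\le k(\Lambda+1/\rho)$. Together with $p\ge k\beta'(0)/\rho$, this gives the bound on $y$. ∎

**Lemma 8.** *Under (10) and (11), assertion (ii) of Theorem 2 holds for all sufficiently large $k$.*

**Proof.** Continuity follows from (5) and (13). Take $\delta$ from Lemma 7. Convexity gives $p(t)\ge k\beta'(z(t))/\rho$, so (13) yields
$$\dot z\ge\ell\,\omega(y)\ge\omega(y)-\frac\alpha p\ge v-\frac{\alpha\rho}{k\beta'(z)}.\tag{14}$$

Let $k>\alpha\rho\int_0^\infty dt/q$. Then $z>\zeta-1$ everywhere. Indeed, up to a first date $t$ of equality we would have $\beta'(z)\ge q$, and integrating (14) would give $z(t)>\zeta(t)-1$. Hence $\beta'(z)\ge q$ for all $t$, and by (14)
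$$\frac{d}{dt}b(z)\ge k\inf(qv)-\alpha\rho\ge\mu+\rho$$
once $k$ is large enough.

Since $y$ decreases, the function
$$e^{\rho t}(1-\ell)=\min\Bigl\{e^{\rho t},\ \frac{\alpha}{\lambda y\,\omega(y)}\Bigr\}$$
is nondecreasing. By (4) and (5),
$$\ln Y=\mathrm{const}+b(z)+\alpha\ln[e^{\rho t}(1-\ell)]-\rho t.$$
So $\ln Y-\mu t$ is nondecreasing. ∎

**Proof of Theorem 2.** It remains to find $\beta$ satisfying (10) and (11). Choosing $r=e^{-\rho(t+\sqrt t)}$ in the definition of $\omega$ gives
$$v(t)\ge\gamma(t+\sqrt t)-e^{-\rho\sqrt t}/\delta.\tag{15}$$
The functions $q$ and $v$ are positive and continuous, so it suffices to check (11) for large $t$.

*Case (R2).* Take $\beta(z)=e^{\nu z}-1$ with $\nu>\rho/m$. Condition (10) holds because $Z_{S_0}(t)=o(t)$. By (15) there is $a>1$ such that $v(t)\ge a/(\nu t)$ for large $t$. Hence $q(t)\ge t^a/C$, and (11) follows. The function $b=k\beta$ corresponds to $F(A)=\nu A\ln(NA)$ with $k=\kappa\ln(NA_0)$. The lower bound on $k$ in Lemma 8 does not involve $A_0$.

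*Case (R1).* Choose $S_0<S<S'<S^*$ and put
$$\beta(z)=\int_0^ze^{\rho T_S(x)}\,dx.$$
By Lemma 1(b), $Z_{S_0}(t)\le Z_S(t-\frac3\rho\ln t)$ for large $t$. Thus $\beta'(Z_{S_0}(t))\le e^{\rho t}t^{-3}$, which gives (10).

By (3), the substitution $x=u+\sqrt u$ gives
$$\int_1^t\gamma(u+\sqrt u)\,du=H(t+\sqrt t)-H(2)-\int_1^t\frac{\gamma(u+\sqrt u)}{2\sqrt u}\,du\ge H(t)-C.$$
With (15), this shows that $\zeta(t)\ge H(t)-C$.

For large $t$, define $T$ by $e^{\rho T}=t+1/v(t)$. Since $v$ is nonincreasing, $\zeta(e^{\rho T})\le\zeta(t)+1$. Using $S'<S^*$ and then Lemma 1(b), we obtain
$$\zeta(t)-1\ge H(e^{\rho T})-C\ge Z_{S'}(T)\ge Z_S\Bigl(T+\frac2\rho\ln T\Bigr).$$
Therefore
$$q(t)\ge T^2e^{\rho T}\ge\frac{(\ln t)^2}{\rho^2}\Bigl(t+\frac1{v(t)}\Bigr),$$
which gives both parts of (11). ∎

**Example.** Equation (1) has $F(A)=A\ln A$ and $g(r)=L\varphi(r/L)$, where $\varphi=1/\xi$ and $\xi(x)=\ln(e+1/x)$. We have
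$$\frac1{\varphi'}=\xi^2x(ex+1),\qquad\Bigl(\frac1{\varphi'}\Bigr)'=\xi\,[\xi(2ex+1)-2].$$
The last bracket is positive, because $\xi>1$ always and $\xi>2$ when $2ex<1$. So $g$ is strictly concave and bounded, and (H1) holds. Condition (R2) holds with $m=L$. If $L>\rho$, Theorem 2 applies with $\nu=N=1$. Thus, for every $S_0$ and $\mu$ and all sufficiently large $A_0$, optimal output grows at a rate of at least $\mu$ at all dates.

## 7 Analysis of the critical stock

We now locate the boundary between the two regimes. Write $\ln_3=\ln\ln\ln$, and let all asymptotic conditions on $g$ refer to $r\to0$.

**Theorem 3.** *(a) Suppose that $\int_0^1g(r)\,dr/r<\infty$, or that*
$$g(r)=O\Bigl(\frac1{\ln(1/r)\,[\ln_3(1/r)]^a}\Bigr)\quad\text{for some }a>1.$$
*Then (R1) holds and $S^*=0$.*

*(b) Suppose that (R2) holds, or that $g(r)\ln(1/r)\to0$ and*
$$\liminf_{r\to0}\ g(r)\ln(1/r)\ln_3(1/r)>0.$$
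*Then $S^*=\infty$.*

*(c) There is a technology satisfying (H1) and (R1) for which $S^*=e/\rho$ for every $\rho>0$.*

**Proof.** (a) If the integral converges, then $H$ is bounded, so $S^*=0$. The inequality $t\gamma(t)\le H(t)$ gives (R1).

Under the second hypothesis (R1) is clear, and integration gives $H(e^{\rho T})=O(T/(\ln T)^a)$. If $S^*>0$, then $g(S/T)=O((\ln T)^{-a})$ for some $S>0$. Hence $\int_0^1g(r)\,dr/r<\infty$, and so $S^*=0$, a contradiction.

(b) The case (R2) was treated in Section 3. In the other case $\gamma(t)\ge1/(Ct\ln\ln t)$ for large $t$. Thus $H(e^{\rho T})\ge T/(C\ln T)$ for large $T$, whereas $Z_S(T)=o(T/\ln T)$ for every $S$.

(c) Let $\chi$ be a smooth function with $\chi(u)=0$ for $u\le e$ and $\chi(u)=\ln u$ for $u\ge e^2$. Define a smooth function $\Phi$ recursively by
$$\Phi(u)=0\quad(u\le e),\qquad\Phi(u)=\chi(u)+\Phi(\ln\ln u)\quad(u>e).$$
The derivative of $\ln\ln u$ is at most $1/e$ for $u>e$. Differentiating the recursion therefore shows that $\Phi'$ and $\Phi''$ are bounded. Substituting these bounds back gives $\Phi'(u)\sim1/u$ and $\Phi''(u)=O(u^{-2})$. So $f=e^{-\Phi}$ satisfies, for large $u$,
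$$uf(u)=f(\ln\ln u),\qquad f'(u)=-u^{-2+o(1)},\qquad f''=o(f').$$

Put $g(r)=f(\ln(1/r))$ for small $r$. There $g'>0$ and $r^2g''=f''+f'<0$, so $g$ extends to a function satisfying (H1). Condition (R1) holds because $uf(u)\to0$.

By (3), $H(e^{\rho T})-H(e^{\rho T}/\rho)$ is bounded. With $u=\ln(T/S)$, for large $T$ we have
$$\frac d{dT}\bigl[H(e^{\rho T}/\rho)-Z_S(T)\bigr]=f(u+\ln(\rho S))-f(u)-f'(u)=[\ln(\rho S)-1+o(1)]\,f'(u).$$
The integral of $f'(\ln(T/S))$ with respect to $T$ diverges to $-\infty$. Hence the difference in (2) tends to $+\infty$ for $S<e/\rho$ and to $-\infty$ for $S>e/\rho$. ∎

## 8 Summary

Under (H1), (H2) and either (R1) or (R2), the conclusion of [1] holds for every spillover when $S_0>S^*$, and fails for some spillover when $S_0<S^*$. The main cases are as follows.

| Research technology near $r=0$ | $S^*$ | Can perpetual growth be optimal? |
|---|---|---|
| $g(r)=O(r^\varepsilon)$ with $\varepsilon>0$, including Cobb–Douglas | $0$ | No |
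| $g(r)\asymp(\ln\frac1r)^{-1}(\ln_3\frac1r)^{-a}$, $a>1$ | $0$ | No |
| The technology of Theorem 3(c) | $e/\rho$ | Yes below $S^*$, no above it |
| $g(r)\asymp(\ln\frac1r)^{-1}(\ln_3\frac1r)^{-a}$, $0\le a\le1$ | $\infty$ | Yes |
| Any technology satisfying (R2) | $\infty$ | Yes, with $F(A)=\nu A\ln(NA)$ |

An essential resource in research thus does not by itself rule out perpetual optimal growth. Growth does, however, require two departures from [1] at once. The ratio $F(A)/A$ must be unbounded, and research output must decline extremely slowly as its resource input vanishes. In our constructions growth is faster than exponential; they mark the limit of the theorem and are not offered as empirical models.

When $S^*$ is positive and finite, it is the larger resource stock that excludes growth. A large stock brings distant levels of knowledge within reach of a crash program. If those levels are valuable enough to justify perpetual research, then any plan can be improved by such a program, and no optimum exists.

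Two cases remain undecided: the single stock $S_0=S^*$, and technologies for which $g(r)\ln(1/r)$ has lower limit $0$ and upper limit $\infty$.
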